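# Recursive Confidence Regions with a Single Auxiliary Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct recursive confidence ellipsoids for the $d$-dimensional parameter $\theta^*$ of an ergodic Markov chain. The model must be regular and identifiable, but its likelihood may have any number of local maxima. The recursion is Fisher scoring coupled to one scalar variable, and its updates are uniformly Lipschitz. The resulting estimator is strongly consistent from every starting point and asymptotically efficient. Each ellipsoid is a fixed function of the preceding ellipsoid and the last transition. The ellipsoids cover $\theta^*$ with the nominal asymptotic probability. Deterministic dilations give coverage at every sample size, or simultaneously at all times with the sharp iterated logarithm constant. We also show that, among Lipschitz stochastic approximation schemes, the state dimension $d+1$ cannot be reduced in general.

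**Keywords:** recursive confidence regions; stochastic approximation; Fisher scoring; multimodal likelihood; ergodic Markov chains.

**MSC2020:** 62M05, 62F12, 62F25, 62L20.

## 1 Introduction

Consider a Markov chain $Z$ whose transition kernel is known up to a parameter $\theta^*$ in a given set $\Theta\subset\mathbb R^d$. We want confidence regions for $\theta^*$ that can be updated as observations arrive. In adaptive robust control [BCCCJ19], the variables needed for this update become state variables of a Bellman equation, so their number matters.

Bielecki, Chen and Cialenco [BCC17] gave a recursive construction of confidence ellipsoids for ergodic chains and proved that these shrink to $\theta^*$ in probability. Their result has three limitations. It assumes that the conditional mean of the score is strongly monotone about $\theta^*$ on all of $\Theta$. Its coverage statement concerns an auxiliary random sequence converging to $\theta^*$, rather than $\theta^*$ itself. Finally, the recursion carries two vectors and a symmetric matrix, that is, $d(d+5)/2$ numbers.

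Efficient recursive point estimators also yield confidence ellipsoids, and the closest results known to us are as follows. Recursive Fisher scoring carries only $d$ numbers and is efficient under global conditions on its drift [NH76, Sha08, Sha10]. Fabian [Fab78] relaxed those conditions by steering the recursion with a second, consistent estimator, which must be maintained as well. For Markov sequences, Kutoyants and Motrunich [KM16] obtain efficiency from a preliminary estimator computed on a learning sample that grows with the horizon. Gerber and Heine [GH18] treat multimodal likelihoods for independent data with a number of particles exponential in $d$, and reach the rate $n^{-1/2}$ up to a logarithmic factor.

We show that one additional number can replace both the global drift conditions and the preliminary estimator.

* In Section 3 we construct a recursion in dimension $d+1$ that is strongly consistent and asymptotically linear with the efficient influence function. No mixing rate is assumed.
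* Our main result, Theorem 4.1, gives ellipsoids satisfying $\mathcal T_n=\tau(\mathcal T_{n-1},Z_{n-1},Z_n)$, with nothing else stored. It establishes coverage of $\theta^*$ asymptotically and, after deterministic dilation, in finite samples and uniformly in time.
* As a complement, Theorem 4.3 shows that the dimension $d+1$ is optimal for every $d$.

The construction rests on the following observation. A running average can learn only one linear functional of the unknown law at a time. However, the direction towards $\theta^*$ can be approximated by a polynomial in such functionals, and every polynomial is a combination of powers of single linear functionals. One scalar can therefore track these functionals in turn. We arrange that all powers are at least two, so that the correction does not affect the limit distribution.

The decomposition of polynomials is classical in the theory of ridge functions [Pin15], and our convergence proof uses the averaging method of stochastic approximation [KY03]. Removing bad local minima by adding one unit is also a theme in neural network optimization [LSLS18], where the mechanism is different.

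Section 2 states the assumptions. Sections 3 and 4 treat the estimator and the regions, and Section 5 gives examples. The longer proofs are in the Appendix.

## 2 Preliminaries

Let $\Theta\subset\mathbb R^d$ be compact and convex, with nonempty interior. The chain $Z=\{Z_n,n\ge0\}$ takes values in a $\sigma$-finite measure space $(E,\mathcal E,\nu)$ and has natural filtration $(\mathcal F_n)$. Its transition kernel $P_\theta$ has a density $p_\theta(x,y)>0$ with respect to $\nu$.

**Assumption M.**

(i) Each $P_\theta$ has an invariant probability $\mu_\theta$, and $\theta\mapsto\mu_\theta$ is continuous in total variation. Under $\mathbb P_\theta$ the chain starts from $\mu_\theta$.

(ii) The law of $(Z_0,Z_1)$ under $\mathbb P_\theta$ determines $\theta$.

Since $p_\theta>0$, the kernel strictly decreases the total variation norm of every nonzero signed measure of mass zero. No such measure is invariant, so $\mu_\theta$ is unique and $Z$ is ergodic.

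Let $\psi(\theta,x,y)$ and $\Psi(\theta,x,y)$ be the gradient and Hessian of $\log p_\theta(x,y)$ in $\theta$. We write $\psi_n(\theta)=\psi(\theta,Z_{n-1},Z_n)$, and similarly $\Psi_n$, $W_n$ and $\phi_n$ for the functions below. The Euclidean and operator norms are denoted by $|\cdot|$.

**R1.** The map $\theta\mapsto p_\theta(x,y)$ is $C^2$, and its first and second derivatives integrate to zero in $y$.

**R2.** There are a measurable $W\ge1$ and $q>2$ such that $\sup_\theta\mathbb E_\theta W_1^q<\infty$ and, for all $\theta,x,y$,
$$|\psi(\theta,x,y)|+|\Psi(\theta,x,y)|+\int|\nabla p_\theta(x,y')|\,\nu(dy')\le W(x,y).$$

**R3.** The matrix $I(\theta)=\mathbb E_\theta[\psi_1(\theta)\psi_1(\theta)^T]$ is positive definite and Lipschitz on $\Theta$.

These assumptions hold throughout. They imply that $\psi_n(\theta)$ is a $\mathbb P_\theta$-martingale difference and that $\mathbb E_\theta\Psi_1(\theta)=-I(\theta)$.

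**Remark 2.1.** Identifiability replaces the unique stationary point and strong monotonicity conditions of [BCC17]. We also do not need their almost sure bounds on conditional moments. The regularity assumptions are not nested, since we require continuity of $\mu_\theta$, a Lipschitz information matrix, and an envelope with more than two moments.

Call $\phi(\theta,x,y)$ *admissible* if it is measurable, continuous in $\theta$, and bounded by a multiple of $W^2$. Put $\bar\phi(\theta,\eta)=\mathbb E_\eta\phi_1(\theta)$, and let $\omega^\phi_\epsilon(x,y)$ be the modulus of continuity of $\phi(\cdot,x,y)$ at distance $\epsilon$. By Scheffé's lemma, the finite-dimensional laws of $Z$ are continuous in total variation. Together with R2 and Dini's theorem, this gives
$$\bar\phi\text{ is continuous on }\Theta^2,\qquad \lim_{\epsilon\to0}\sup_\eta\mathbb E_\eta\,\omega^\phi_\epsilon(Z_0,Z_1)=0.\tag{2.1}$$

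The mean drift of Fisher scoring at $\theta$, when the true parameter is $\eta$, is
$$b(\theta,\eta):=I^{-1}(\theta)\mathbb E_\eta\psi_1(\theta)=\Big[I^{-1}(\theta)\int_0^1\mathbb E_\eta\Psi_1(\eta+t(\theta-\eta))\,dt\Big](\theta-\eta).\tag{2.2}$$
The bracket is continuous and equals $-\mathrm{Id}$ when $\theta=\eta$. Moreover, $b$ is Lipschitz in $\theta$, uniformly in $\eta$.

For random variables $Y_n$ that may depend on $\theta^*$, we say that $Y_n\to0$ *uniformly almost surely* (u.a.s.) on $K\subset\Theta$ if, for every $\epsilon>0$,
$$\lim_{N\to\infty}\sup_{\theta^*\in K}\mathbb P_{\theta^*}\Big(\sup_{n\ge N}|Y_n|>\epsilon\Big)=0.$$
When $K$ is not mentioned, it is $\Theta$. Finally, put $\ell_n=\sqrt{2n\log\log(n+2)}$.

## 3 Recursive point estimators

### 3.1 Globally consistent Fisher scoring

For a bounded measurable $f:E^2\to\mathbb R$, define
$$F_f(\theta,x,y)=f(x,y)-\int f(x,y')p_\theta(x,y')\,\nu(dy'),\qquad v_f(\theta,\eta)=\mathbb E_\eta F_f(\theta,Z_0,Z_1).$$
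By R2, $F_f$ is Lipschitz in $\theta$ with constant $\|f\|_\infty W$. Hence $v_f$ is continuous, and Lipschitz in $\theta$ uniformly in $\eta$. It is linear in $f$ and vanishes when $\theta=\eta$.

**Lemma 3.1.** *There are $J\ge1$, functions $f_1,\dots,f_J$ bounded by $1/2$, integers $r_j\ge2$, and polynomial maps $c_j:\mathbb R^d\to\mathbb R^d$ such that, for all $\theta,\eta\in\Theta$,*
$$(\theta-\eta)^T\Big[b(\theta,\eta)+\frac1J\sum_{j=1}^Jc_j(\theta)\,v_{f_j}(\theta,\eta)^{r_j}\Big]\le-\frac12|\theta-\eta|^2.\tag{3.1}$$

*Proof.* We first show that, for fixed $\theta$, the functions $v_f(\theta,\cdot)$ separate points. Suppose they all agree at $\eta$ and $\eta'$. Taking $f$ to depend on $y$ only gives
$$\mu_\eta-\mu_\eta P_\theta=\mu_{\eta'}-\mu_{\eta'}P_\theta.$$
Thus $\mu_\eta-\mu_{\eta'}$ is $P_\theta$-invariant with mass zero, and so it vanishes. General $f$ now shows that the laws of $(Z_0,Z_1)$ under $\eta$ and $\eta'$ agree. Hence $\eta=\eta'$. In particular, whenever $\eta\ne\theta$, some $v_f(\theta,\eta)$ is nonzero.

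Write $u=|\theta-\eta|$ and $B=\sup|b|$. By (2.2), there is $r>0$ such that $(\theta-\eta)^Tb\le-\frac34u^2$ for $u\le r$. By compactness and scaling, there is a finite sum $D$ of squares of functions $v_f$ such that $D\ge1+2B/r$ for $u\ge r$. Also $D\le C_0u^2$ for some $C_0$. Fix $0<\epsilon\le r/2$ with $C_0\epsilon^2\le1$.

The algebra generated by the constants, the coordinates of $\theta$, and all $v_f$ separates the points of $\Theta^2$. By the Stone–Weierstrass theorem, there is a vector $Q$ with entries in this algebra such that $|Q-(\eta-\theta)|\le\epsilon$. Therefore
$$(\theta-\eta)^TDQ\le D(\epsilon u-u^2).$$
For $u\le r$, the right side is at most $D\epsilon^2/4\le u^2/4$. For $u\ge r$, it is at most $-Du^2/2\le-u^2/2-Bu$. In both cases $(\theta-\eta)^T(b+DQ)\le-u^2/2$.

Because of the factor $D$, the map $DQ$ is a finite sum of terms $c(\theta)v_{g_1}\cdots v_{g_k}$ with $c$ polynomial and $k\ge2$. Polarization and linearity in $f$ give
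$$v_{g_1}\cdots v_{g_k}=\frac1{2^kk!}\sum_{e\in\{-1,1\}^k}e_1\cdots e_k\,\big(v_{e_1g_1+\dots+e_kg_k}\big)^k.$$
Rescaling the functions and absorbing constants into the $c_j$ completes the proof. $\square$

Write $F_j=F_{f_j}$ and $v_j=v_{f_j}$. For $\delta\in(0,1/2]$, set
$$\lambda=\delta^{-2},\qquad\gamma_n=\min(1,\lambda/n),\qquad j(n)=1+\big(\lfloor\delta^{-1}\log n\rfloor\bmod J\big).$$
Let $\Pi_\Theta$ be the Euclidean projection onto $\Theta$. Starting from any $\hat\theta_0\in\Theta$ and $s_0=0$, define
$$\begin{aligned}\hat\theta_n&=\Pi_\Theta\Big[\hat\theta_{n-1}+\frac1n\Big(I^{-1}(\hat\theta_{n-1})\psi_n(\hat\theta_{n-1})+c_{j(n)}(\hat\theta_{n-1})\,s_{n-1}^{\,r_{j(n)}}\Big)\Big],\\ s_n&=(1-\gamma_n)s_{n-1}+\gamma_nF_{j(n)}(\hat\theta_{n-1},Z_{n-1},Z_n).\end{aligned}\tag{3.2}$$
Since $|F_j|\le1$, we have $|s_n|\le1$.

**Proposition 3.2.** *There is $\delta_0>0$, depending only on the model and the choices in Lemma 3.1, such that $\hat\theta_n-\theta^*\to0$ u.a.s. whenever $\delta\le\delta_0$.*

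The proof is in Appendix A.3. From now on we fix such a $\delta$.

### 3.2 Asymptotic linearity

**Theorem 3.3.** *Let $K$ be a compact subset of the interior of $\Theta$. Then*
$$\hat\theta_n-\theta^*=\frac1nI^{-1}(\theta^*)\sum_{i=1}^n\psi_i(\theta^*)+\varepsilon_n,$$
*where $\sqrt n\,\varepsilon_n\to0$ in probability uniformly over $\theta^*\in K$, and $n\varepsilon_n/\ell_n\to0$ u.a.s. on $K$.*

This is also proved in Appendix A.3. The regions will be sublevel sets of
$$U_n(\theta)=\Big(n+\frac{s_n}3\Big)(\hat\theta_n-\theta)^TI(\hat\theta_n)(\hat\theta_n-\theta),\qquad n\ge1.$$

**Corollary 3.4.** *The distribution function of $U_n(\theta^*)$ converges to that of $\chi^2_d$, uniformly over $\theta^*\in K$. Moreover, $(nU_n(\theta^*)/\ell_n^2-1)^+\to0$ u.a.s. on $K$, and $\limsup_n nU_n(\theta^*)/\ell_n^2=1$ almost surely for each $\theta^*\in K$.*

*Proof.* Combine Theorem 3.3 with Lemma A.3, using $|s_n|\le1$ and $I(\hat\theta_n)-I(\theta^*)\to0$ u.a.s. $\square$

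## 4 Recursive construction of confidence regions

Fix $\alpha\in(0,1)$ and let $\kappa$ be the $(1-\alpha)$-quantile of $\chi_d^2$. Define
$$\mathcal T_n(c)=\{\theta\in\mathbb R^d:U_n(\theta)\le c\},\qquad\mathcal T_n=\mathcal T_n(\kappa).$$
The term $s_n/3$ changes the radius of the usual Wald ellipsoid by a factor $1+O(1/n)$. Its purpose is to record $s_n$ in the region.

**Theorem 4.1.** *Assume M and R1–R3, and let $K$ be a compact subset of the interior of $\Theta$.*

*(i) There is a map $\tau$, not depending on $n$, such that $\mathcal T_n=\tau(\mathcal T_{n-1},Z_{n-1},Z_n)$ for all $n\ge2$.*

*(ii) For $\theta^*\in K$, the Hausdorff distance between $\mathcal T_n$ and $\{\theta^*\}$ is almost surely $O(\sqrt{\log\log n/n})$.*

*(iii) Uniformly on $K$, $\mathbb P_{\theta^*}(\theta^*\in\mathcal T_n)\to1-\alpha$. There are deterministic $\kappa_n\to\kappa$ such that*
$$\inf_{\theta^*\in K}\mathbb P_{\theta^*}\big(\theta^*\in\mathcal T_n(\kappa_n)\big)\ge1-\alpha\quad\text{for every }n\ge1.$$

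*(iv) There are deterministic $\bar\kappa_n\sim2\log\log n$ such that*
$$\inf_{\theta^*\in K}\mathbb P_{\theta^*}\big(\theta^*\in\mathcal T_n(\bar\kappa_n)\text{ for all }n\ge1\big)\ge1-\alpha.$$
*For any sequence with $\limsup\bar\kappa_n/\log\log n<2$, this probability is zero.*

*Proof.* (i) The following procedure defines $\tau$.

> **Input:** $\mathcal T_{n-1},Z_{n-1},Z_n$.
>
> 1. Read $\hat\theta_{n-1}$ from the center of $\mathcal T_{n-1}$. Its volume then determines $w=n-1+s_{n-1}/3$.
> 2. Recover $n-1$ as the integer nearest to $w$, and put $s_{n-1}=3(w-n+1)$.
> 3. Compute $(\hat\theta_n,s_n)$ by (3.2).
>
> **Output:** $\mathcal T_n$.

(ii) The diameter of $\mathcal T_n$ is $O(n^{-1/2})$, and Corollary 3.4 bounds the distance from its center to $\theta^*$.

(iii) The limit follows from Corollary 3.4. Let $\kappa_n$ be the least $c\ge\kappa$ such that $\mathbb P_{\theta^*}(U_n(\theta^*)\le c)\ge1-\alpha$ for all $\theta^*\in K$. It exists because $U_n$ is bounded on $\Theta$ and distribution functions are right-continuous. By uniform convergence, every $c>\kappa$ qualifies for large $n$.

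(iv) By Corollary 3.4, there are $N_1<N_2<\cdots$ such that, for all $\theta^*\in K$,
$$\mathbb P_{\theta^*}\big(U_n(\theta^*)>(1+1/k)\ell_n^2/n\text{ for some }n\ge N_k\big)\le\alpha2^{-k}.$$
Put $\bar\kappa_n=(1+1/k)\ell_n^2/n$ for $N_k\le n<N_{k+1}$. For $n<N_1$, use a deterministic bound for $U_n$ on $\Theta$. A union bound gives the coverage. The last assertion follows from the value of the limit superior in Corollary 3.4. $\square$

The functions in Lemma 3.1 and the constants $\delta,\kappa_n,\bar\kappa_n$ are fixed before any data are seen. They are obtained by compactness and limiting arguments. We give no general bound on $J$ or on the speed of convergence of the calibration constants.

We now ask whether $s_n$ can be dispensed with. Counting state variables requires some regularity of the update, since a Borel bijection can pack several real numbers into one. We use the Robbins–Monro class with uniformly Lipschitz updates. For a lower bound it suffices to consider independent observations, $p_\theta(x,y)=p_\theta(y)$. In that case $W$ can be chosen to depend on $y$ only.

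**Definition 4.2.** A *scheme of dimension $k$* consists of a compact convex set $\mathcal X\subset\mathbb R^k$, a $C^1$ map $g:\mathbb R^k\to\mathbb R^d$ with $g(\mathcal X)\subset\Theta$, and a recursion
$$X_n=\Pi_{\mathcal X}\Big[X_{n-1}+\frac1nH_n(X_{n-1},Z_{n-1},Z_n)\Big]$$
with a fixed initial point. The supremum norm and Lipschitz constant of $H_n(\cdot,y,y')$ must be at most $L(y)+L(y')$, where $L$ does not depend on $n$ and $\mathbb E_\theta L(Z_0)^2<\infty$ for all $\theta$.

The scheme is *efficient* if, for every interior $\theta$, we have $g(X_n)\to\theta$ almost surely under $\mathbb P_\theta$ and
$$\liminf_n\mathbb P_\theta\big(n(g(X_n)-\theta)^TI(g(X_n))(g(X_n)-\theta)\le\kappa\big)\ge1-\alpha.\tag{4.1}$$

By Section 3, (3.2) is an efficient scheme of dimension $d+1$, with $\mathcal X=\Theta\times[-1,1]$.

Call an interior point $\theta$ a *false mode* if there is an interior $\eta\ne\theta$ such that $\mathbb E_\eta\psi_1(\theta)=0$ and $\mathbb E_\eta\Psi_1(\theta)$ is negative definite.

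**Theorem 4.3.** *Suppose that the observations are independent and the set of false modes has nonempty interior. Then the least dimension of an efficient scheme is $d+1$.*

The proof is in Appendix A.3. Example 5.3 satisfies the hypothesis for every $d$.

## 5 Examples

**Example 5.1.** The main example of [BCC17] is the stationary Gaussian autoregression with known correlation $\rho\in(-1,1)$. The parameter $(\mu,\sigma^2)$ ranges over a compact rectangle on which $\sigma^2>0$. Our assumptions hold with $W=C(1+x^2+y^2)$ and
$$I=\operatorname{diag}\Big(\frac{1-\rho}{(1+\rho)\sigma^2},\frac1{2\sigma^4}\Big).$$
Theorem 4.1 uses three state variables, where their general recursion uses seven.

**Example 5.2.** Let $Z_n=\sin(\theta Z_{n-1})+\xi_n$, with independent standard normal $\xi_n$ and $\theta$ in a compact interval. The model is identifiable, and R1–R2 hold with $W=C(1+x^2)(1+|y|)$.

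The kernels satisfy a common Doeblin condition, and $\|P_\theta(x,\cdot)-P_\eta(x,\cdot)\|_{TV}\le C|x||\theta-\eta|$. Hence $\mu_\theta$ is Lipschitz in total variation. Further,
$$I(\theta)=\int k(\theta,\sin\theta x)\,\mu_\theta(dx),\qquad k(\theta,m)=\mathbb E\big[(m+\xi_1)^2\cos^2(\theta(m+\xi_1))\big].$$
As $k$ is smooth and positive, R3 holds and Theorem 4.1 applies. The strong monotonicity condition of [BCC17] fails on every such interval, because the conditional mean score tends to zero as $Z_{n-1}\to0$.

**Example 5.3.** Let $\Theta=[0,10]^d$ and $m(t)=(t/4,\cos t,\sin t)$. Let the $Z_n$ be independent Gaussian vectors in $\mathbb R^{3d}$ with mean $(m(\theta^1),\dots,m(\theta^d))$ and identity covariance. All assumptions hold, with $I=\frac{17}{16}\mathrm{Id}$.

The $j$th coordinate of $\mathbb E_\eta\psi_1(\theta)$ is $-t/16-\sin t$, where $t=\theta^j-\eta^j$. This function has a zero $t_0\in(3\pi/2,2\pi)$ with negative derivative. Every interior $\theta$ with $\theta^1>t_0$ is therefore a false mode, with $\eta=\theta-t_0e_1$. So the least dimension is $d+1$.

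Here the correction is explicit. Take $J=d$, $r_j=3$, $c_j=\Lambda e_j$, and $f_j(x,y)=\mathbf 1\{y^{3j-2}>0\}-\frac12$. Then $v_j=\Phi(\eta^j/4)-\Phi(\theta^j/4)$, where $\Phi$ is the standard normal distribution function. The correction contributes at most $-c\Lambda|\theta-\eta|^4$ to the left side of (3.1), for some $c>0$. By (2.2), inequality (3.1) holds for large $\Lambda$.

## A Appendix

### A.1 Ergodic averages

Suppose that finitely many sequences tend to zero u.a.s., and let $\beta>0$. The union bound used for Theorem 4.1(iv) gives events $\Omega_{\theta^*}$ with $\mathbb P_{\theta^*}(\Omega_{\theta^*})\ge1-\beta$ such that the sequences converge uniformly on
$$\mathcal G=\{(\theta^*,\omega):\omega\in\Omega_{\theta^*}\}.$$
We call $\mathcal G$ a *good set*. Conversely, uniform convergence on such a set for every $\beta$ implies u.a.s. convergence.

**Lemma A.1.** *Let $\phi$ be admissible, and let $\vartheta_n\in\Theta$ be random points, possibly depending on $\theta^*$, with $|\vartheta_n-\vartheta_{n-1}|\le CW_n/n$. Then*
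$$\frac1n\sum_{i=1}^n\big[\phi_i(\vartheta_{i-1})-\bar\phi(\vartheta_{i-1},\theta^*)\big]\to0\quad\text{u.a.s.}$$

*Proof.* Suppose first that $\phi$ does not depend on $\theta$. The functions
$$a_m(\eta)=\mathbb E_\eta\Big|\frac1m\sum_{i\le m}\phi_i-\mathbb E_\eta\phi_1\Big|$$
are continuous, satisfy $a_{2m}\le a_m$, and tend to zero by the ergodic theorem. By Dini's theorem, they converge uniformly along powers of two.

Apply the maximal ergodic inequality to the absolute deviations of consecutive blocks of length $m$. With probability at least $1-a_m(\theta^*)/\epsilon$, the centered average has norm at most $\epsilon$ at every multiple of $m$. An incomplete block is negligible, since R2 and a union bound give $W_n^2/n\to0$ u.a.s. This proves the first case. In particular, we may and always will choose good sets on which
$$\sum_{i\le n}W_i^2\le C_{\mathcal G}\,n\quad\text{for all }n.\tag{A.1}$$

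In general, take a finite Lipschitz partition of unity $(\chi_l)$ on $\Theta$, with $\chi_l$ supported within $\epsilon$ of a point $\theta_l\in\Theta$. Replacing $\phi$ by $\sum_l\chi_l(\theta)\phi(\theta_l,\cdot)$ causes an error of at most $\omega^\phi_\epsilon$. By (2.1) and the first case, the average of this error is asymptotically as small as we wish.

For fixed $l$, the sums $R_n=\sum_{i\le n}[\phi_i(\theta_l)-\bar\phi(\theta_l,\theta^*)]$ are $o(n)$ on a good set. Summation by parts and (A.1) give
$$\Big|\sum_{i\le n}\chi_l(\vartheta_{i-1})(R_i-R_{i-1})\Big|\le|R_n|+C\sum_{i\le n}\frac{|R_i|}iW_i=o(n).\qquad\square$$

### A.2 Limit theorems for martingales

We use two published results.

* **CLT** [McL74]. If a real martingale difference array satisfies $\max_i|\zeta_{ni}|\to0$ in $L^2$ and $\sum_i\zeta_{ni}^2\to\sigma^2>0$ in probability, then $\sum_i\zeta_{ni}$ converges in law to $\mathcal N(0,\sigma^2)$.
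* **LIL** [Sto70]. For stationary ergodic martingale differences with variance one, $\limsup_n\ell_n^{-1}\sum_{i\le n}\zeta_i=1$ almost surely.

We also need a uniform version of the upper half of the LIL. Its proof is the usual one by truncation and geometric blocks.

**Lemma A.2.** *Let $\zeta_i$ be real $\mathbb P_{\theta^*}$-martingale differences with $|\zeta_i|\le CW_i$. Suppose $n^{-1}\sum_{i\le n}\zeta_i^2\to\sigma^2$ u.a.s., for a constant $\sigma\ge0$. Then $(\ell_n^{-1}|\sum_{i\le n}\zeta_i|-\sigma)^+\to0$ u.a.s.*

*Proof.* Fix $a\in(1/q,1/2)$. Let $\zeta_i''$ be $\zeta_i\mathbf 1\{W_i>i^a\}$ minus its conditional mean, and put $\zeta_i'=\zeta_i-\zeta_i''$. Then $|\zeta_i'|\le Ci^a$ and
$$\mathbb E_{\theta^*}\sum_i i^{-a}|\zeta_i''|\le C\sum_i i^{-aq}<\infty.$$
Consequently $n^{-1/2}\sum_{i\le n}|\zeta_i''|\to0$ and $n^{-1}\sum_{i\le n}(\zeta_i')^2\to\sigma^2$, both u.a.s.

Fix $\bar\sigma>\sigma$ and $c>1$. Put $m=m_k=\lceil c^k\rceil$ and $t=\ell_m/(\bar\sigma m)$. Since $tm^a\to0$, for large $k$ and $i\le m$ we have
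$$\log(1+t\zeta_i')\ge t\zeta_i'-ct^2(\zeta_i')^2/2.$$
The maximal inequality for the positive martingale $\prod_{i\le n}(1+t\zeta_i')$ yields
$$\mathbb P_{\theta^*}\Big(\exists n\le m:\ \sum_{i\le n}\zeta_i'\ge c\bar\sigma\ell_m,\ \ \sum_{i\le n}(\zeta_i')^2\le\bar\sigma^2m\Big)\le(\log m)^{-c}.$$
These bounds are summable in $k$, and $\ell_{m_k}/\ell_{m_{k-1}}\to\sqrt c$. Apply the same argument to $-\zeta_i$, then let $c\downarrow1$ and $\bar\sigma\downarrow\sigma$. $\square$

**Lemma A.3.** *Let $S_n=I^{-1/2}(\theta^*)\sum_{i\le n}\psi_i(\theta^*)$. Along every sequence of true parameters, $S_n/\sqrt n$ converges in law to $\mathcal N(0,\mathrm{Id})$. Moreover, $(|S_n|/\ell_n-1)^+\to0$ u.a.s., and $\limsup|S_n|/\ell_n=1$ almost surely.*

*Proof.* For a unit vector $e$, put $\zeta_i=e^TI^{-1/2}(\theta^*)\psi_i(\theta^*)$. Lemma A.1 with $\vartheta_n=\theta^*$ gives $n^{-1}\sum\zeta_i^2\to1$ u.a.s. By R2, $\mathbb E_{\theta^*}\max_{i\le n}\zeta_i^2\le Cn^{2/q}$. The first claim follows from the CLT and the Cramér–Wold device. The second follows from Lemma A.2 applied on finite nets of the unit sphere. The LIL supplies the remaining lower bound. $\square$

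### A.3 Technical supplement

Write $\Delta_n=\hat\theta_n-\theta^*$.

**Proof of Proposition 3.2.** Lemma A.1 applies with $\vartheta_n=\hat\theta_n$. Take a good set $\mathcal G$ for the functions $F_j$, $I^{-1}\psi$ and $\theta^TI^{-1}\psi$, and put
$$u=\limsup_n\sup_{\mathcal G}|\Delta_n|<\infty.$$
We must show that $u=0$. Below, $o(1)$ terms are uniform on $\mathcal G$, and constants $C$ depend on neither $\delta$ nor $\mathcal G$.

*Step 1: removing the noise.* Suppose $\bar e_n=n^{-1}\sum_{i\le n}e_i=o(1)$. Summation by parts gives $\sum_{m<i\le n}e_i/i=o(1)$ as $m\to\infty$ with $n/m$ bounded. If the $e_i$ are also bounded, the solution of $x_n=(1-\gamma_n)x_{n-1}+\gamma_ne_n$, $x_0=0$, is $o(1)$. Indeed, for $n\ge\lambda$,
$$x_n-\lambda\bar e_n=(1-\gamma_n)(x_{n-1}-\lambda\bar e_{n-1})+\gamma_n(1-\lambda)\bar e_{n-1}.$$

The index $j(n)$ is constant on each window $(n_k,n_{k+1}]$, where $n_k=\lceil e^{k\delta}\rceil-1$. Take
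$$e_i=F_{j(i)}(\hat\theta_{i-1},Z_{i-1},Z_i)-v_{j(i)}(\hat\theta_{i-1},\theta^*).$$
Partial sums of the $e_i$ within the $k$th window are $o(n_k)$. Since the windows grow geometrically, $\bar e_n=o(1)$. It follows that $s_n=\bar s_n+o(1)$, where
$$\bar s_n=(1-\gamma_n)\bar s_{n-1}+\gamma_nv_{j(n)}(\hat\theta_{n-1},\theta^*),\qquad\bar s_0=0.$$
As $|v_j(\theta,\theta^*)|\le C|\theta-\theta^*|$, both $|\bar s_n|$ and $|s_n|$ are at most $Cu+o(1)$.

Put
$$D_i=b(\hat\theta_{i-1},\theta^*)+c_{j(i)}(\hat\theta_{i-1})s_{i-1}^{\,r_{j(i)}},$$
so that $|D_i|\le Cu+o(1)$. Projection does not increase the distance to a point $\theta\in\Theta$. Expanding squares in (3.2), and using (A.1) and the summation by parts above, we obtain
$$|\hat\theta_n-\theta|^2\le|\hat\theta_m-\theta|^2+2\sum_{m<i\le n}\frac1i(\hat\theta_{i-1}-\theta)^TD_i+o(1).\tag{A.2}$$
This holds uniformly in $\theta\in\Theta$ when $n/m$ is bounded.

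*Step 2: one cycle.* Let $(m,m']=(n_{kJ},n_{(k+1)J}]$. Each index $j$ is used on one window of this cycle, and $\sum1/i=\delta+o(1)$ over that window.

Let $R=\max_{m\le n\le m'}|\hat\theta_n-\hat\theta_m|$. Taking $\theta=\hat\theta_m$ in (A.2) gives $R^2\le C\delta uR+o(1)$. Hence
$$R\le C\delta u+o(1).\tag{A.3}$$
On the window $(a,a']$ with index $j$, we therefore have, for $a\le n\le a'$,
$$|\bar s_n-v_j(\hat\theta_m,\theta^*)|\le Cu\prod_{a<i\le n}(1-\gamma_i)+C\delta u+o(1).$$
For $a\ge\lambda$, telescoping gives $\sum_{n>a}n^{-1}\prod_{a<i<n}(1-\gamma_i)\le1/\lambda=\delta^2$. Thus
$$\sum_{a<i\le a'}\frac1i|s_{i-1}-v_j(\hat\theta_m,\theta^*)|\le C\delta^2u+o(1).\tag{A.4}$$

Now take $\theta=\theta^*$ in (A.2). By (A.3) and (A.4), replacing $\hat\theta_{i-1}$ by $\hat\theta_m$ and $s_{i-1}$ by $v_{j(i)}(\hat\theta_m,\theta^*)$ changes the sum by at most $C\delta^2u^2+o(1)$. Inequality (3.1) then gives
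$$|\Delta_{m'}|^2\le(1-J\delta)|\Delta_m|^2+C\delta^2u^2+o(1).$$
If $J\delta<1$, iteration shows that $|\Delta_m|^2\le C\delta u^2+o(1)$ at the ends of cycles. With (A.3), this yields $u\le C\sqrt\delta\,u$. Hence $u=0$ for small $\delta$. $\square$

**Proof of Theorem 3.3.** Constants may now depend on $\delta$, $K$ and the good set.

*Step 1: the martingale term.* Define
$$G_n=-I^{-1}(\hat\theta_{n-1})\int_0^1\Psi_n(\theta^*+t\Delta_{n-1})\,dt,\qquad\bar G_n=\frac1n\sum_{i\le n}G_i,\qquad\bar G_0=0.$$
Then $|G_n|\le CW_n$. When $|\Delta_{n-1}|\le\epsilon$, the matrix $G_n$ differs from $-I^{-1}(\theta^*)\Psi_n(\theta^*)$ by at most $C\epsilon W_n+C\omega_\epsilon^\Psi(Z_{n-1},Z_n)$. Proposition 3.2, Lemma A.1 and (2.1) therefore give $\bar G_n\to\mathrm{Id}$ u.a.s.

Put
$$A_i=\bar G_{i-1}I^{-1}(\hat\theta_{i-1})\mathbf 1\{|\bar G_{i-1}|\le2\},\qquad M_n=\sum_{i\le n}A_i\psi_i(\theta^*).$$
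The $A_i$ are bounded and predictable, and $A_i-I^{-1}(\theta^*)\to0$ u.a.s. Orthogonality of martingale increments and Hölder's inequality give the first statement below. Lemma A.2 with $\sigma=0$ gives the second:
$$\sup_{\theta^*}\mathbb E_{\theta^*}|M_n-I^{-1/2}(\theta^*)S_n|^2=o(n),\qquad\frac{M_n-I^{-1/2}(\theta^*)S_n}{\ell_n}\to0\ \text{ u.a.s.}\tag{A.5}$$
Using also Lemma A.3, choose a good set $\mathcal G$ over $K$ on which $\Delta_n\to0$, $\bar G_n\to\mathrm{Id}$ and $|M_n|\le C\ell_n$.

*Step 2: the auxiliary variable.* Let $\sigma_0=0$ and
$$\sigma_n=(1-\gamma_n)\sigma_{n-1}+\gamma_nF_{j(n)}(\theta^*,Z_{n-1},Z_n).$$
The driving terms are martingale differences bounded by one. So $\mathbb E_{\theta^*}\sigma_n^2\le(1-\gamma_n)^2\mathbb E_{\theta^*}\sigma_{n-1}^2+\gamma_n^2$, which gives $\mathbb E_{\theta^*}\sigma_n^2\le C/n$ because $\lambda>1$. Hence
$$\Sigma_n:=1+\log n+\sum_{i\le n}\sigma_i^2$$
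has mean at most $C(1+\log n)$. Markov's inequality along powers of two shows that $\Sigma_n/\sqrt n\to0$ u.a.s. We include this convergence in the choice of $\mathcal G$.

For $e_n=s_n-\sigma_n$, convexity gives $e_n^2\le(1-\gamma_n)e_{n-1}^2+\gamma_nW_n^2|\Delta_{n-1}|^2$. For $n\ge\lambda$, this reads
$$ne_n^2-(n-1)e_{n-1}^2+(\lambda-1)e_{n-1}^2\le\lambda W_n^2|\Delta_{n-1}|^2.$$
Summing, we obtain
$$\sum_{i\le n}s_{i-1}^2\le C\Sigma_n+C\sum_{i\le n}W_i^2|\Delta_{i-1}|^2.\tag{A.6}$$

*Step 3: the remainder.* On $\mathcal G$, the projection is inactive after a deterministic time, since $K$ is interior. From that time on,
$$n(\Delta_n-\Delta_{n-1})=\xi_n-G_n\Delta_{n-1}+\rho_n,$$
where $\xi_n=I^{-1}(\hat\theta_{n-1})\psi_n(\theta^*)$ and $|\rho_n|\le Cs_{n-1}^2$. This last bound is where $r_j\ge2$ is used. It follows that
$$n\bar G_n\Delta_n-(n-1)\bar G_{n-1}\Delta_{n-1}=\bar G_n(\xi_n+\rho_n)+(\mathrm{Id}-\bar G_n)G_n\Delta_{n-1}.$$
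For large $n$ we have $|\bar G_n\xi_n-A_n\psi_n(\theta^*)|\le CW_n^2/n$. By (A.1), the sum of these errors up to $n$ is at most $C(1+\log n)$, and the initial terms are bounded.

Put $R_n=n\bar G_n\Delta_n-M_n$. Summing the identity and using (A.6), we find deterministic $\epsilon_i\to0$ such that, on $\mathcal G$,
$$|R_n|\le C\Sigma_n+\sum_{2\le i\le n}\epsilon_iW_i^2|\Delta_{i-1}|.$$
Let $Y_k=\max_{n\le2^k}n|\Delta_n|$. Split the last sum into dyadic blocks and use (A.1) and $\bar G_n\to\mathrm{Id}$. For some deterministic $\epsilon_l'\to0$,
$$\begin{aligned}\max_{n\le2^k}|R_n|&\le C\Sigma_{2^k}+\sum_{l\le k}\epsilon_l'Y_l,\\ Y_k&\le C\max_{n\le2^k}|M_n|+C\Sigma_{2^k}+C\sum_{l\le k}\epsilon_l'Y_l.\end{aligned}\tag{A.7}$$

We use an elementary fact. Suppose that finite numbers $y_k\ge0$ satisfy $y_k\le Cw_k+C\sum_{l\le k}\epsilon_l'y_l$, where $w_{k+1}\ge\sqrt2\,w_k>0$. Then
$$y_k/w_k\le C+o(1)\max_{l\le k}y_l/w_l.$$
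Hence $y_k=O(w_k)$ and $\sum_{l\le k}\epsilon_l'y_l=o(w_k)$.

First take $y_k=\sup_{\theta^*\in K}\mathbb E_{\theta^*}[Y_k;\Omega_{\theta^*}]$ and $w_k=2^{k/2}$. The hypothesis holds by (A.7) and Doob's inequality. Since
$$n\Delta_n-M_n=R_n+(\mathrm{Id}-\bar G_n)n\Delta_n,$$
we get $\sup_K\mathbb E_{\theta^*}[|n\Delta_n-M_n|;\Omega_{\theta^*}]=o(\sqrt n)$.

Next take $y_k=\sup_{\mathcal G}Y_k$ and $w_k=\ell_{2^k}$. This gives $\sup_{\mathcal G}|n\Delta_n-M_n|=o(\ell_n)$. As $\beta$ is arbitrary, both assertions follow from (A.5). $\square$

**Proof of Theorem 4.3.** Suppose an efficient scheme has dimension $k\le d$. We may assume $L\ge W$. By consistency, the compact set $g(\mathcal X)$ contains the interior of $\Theta$. Since $g$ is $C^1$, this forces $k=d$. We show that the scheme has the mean drift of Fisher scoring on some open set, and is therefore trapped by a false mode.

*Step 1: local coordinates.* By Sard's theorem, the image under $g$ of $\partial\mathcal X$ and of the critical points in $\mathcal X$ is a compact null set. The inverse function theorem gives a closed ball $B$ of false modes such that $\mathcal X\cap g^{-1}(B)$ is a finite disjoint union of sets $x_i(B)$. Here each $x_i$ is a $C^1$ local inverse of $g$ with values in the interior of $\mathcal X$.

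The steps of $X$ tend to zero almost surely. So for $\theta$ interior to $B$, under $\mathbb P_\theta$ the process converges to one of the points $x_i(\theta)$. The Borel sets
$$B_i=\{\theta\in\operatorname{int}B:\mathbb P_\theta(X_n\to x_i(\theta))>0\}$$
thus cover $\operatorname{int}B$. The supports of Lebesgue measure restricted to the $B_i$ form a finite closed cover of $B$. One of them, say the first, contains a closed ball $B'\subset\operatorname{int}B$.

*Step 2: coverage forces linearity.* Put
$$\varrho_n(\theta)=\sqrt n\,(g(X_n)-\theta)-n^{-1/2}I^{-1}(\theta)\sum_{i\le n}\psi_i(\theta).$$
Give the parameter $\vartheta$ the uniform prior on $\Theta$. The Bernstein–von Mises theorem [vdV98, Theorem 10.1] states that, under $\mathbb P_\theta$ with $\theta$ interior, the posterior law of $\sqrt n(\vartheta-\theta)$ is within $o_P(1)$ in total variation of
$$\mathcal N\Big(n^{-1/2}I^{-1}(\theta)\sum_{i\le n}\psi_i(\theta),\ I^{-1}(\theta)\Big).$$
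It requires differentiability in quadratic mean with nonsingular information, and uniformly consistent tests. These follow from R1 and R3, and from compactness, continuity and identifiability [vdV98, Lemmas 7.6 and 10.6].

The posterior mass of the ellipsoid in (4.1) is therefore $\pi(|I^{1/2}(\theta)\varrho_n(\theta)|)+o_P(1)$. Here $\pi(r)$ is the standard Gaussian measure of a ball of radius $\sqrt\kappa$ centered at distance $r$ from the origin. It is strictly decreasing, with $\pi(0)=1-\alpha$.

The prior average of the coverage equals the mean posterior mass. Thus (4.1) and Fatou's lemma force
$$\int_\Theta\mathbb E_\theta\min(1,|\varrho_n(\theta)|)\,d\theta\to0.\tag{A.8}$$

*Step 3: identification of the drift.* We claim that for every $\eta$, uniformly in $x\in x_1(B')$,
$$\frac1N\sum_{n\le N}\mathbb E_\eta H_n(x,Z_0,Z_1)\to\mathfrak b_\eta(x):=Dg(x)^{-1}b(g(x),\eta).\tag{A.9}$$
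By (A.8), any sequence $N\to\infty$ has a subsequence along which, for almost every $\theta$, we have $\varrho_{\lfloor tN\rfloor}(\theta)\to0$ in $\mathbb P_\theta$-probability for all rational $t>0$. Such points of $B_1\cap B'$ are dense in $B'$. By equicontinuity, it suffices to prove (A.9) along this subsequence at $x^\circ=x_1(\theta)$, for each such $\theta$.

Put
$$\Gamma=Dg(x^\circ),\qquad\varphi=I^{-1}(\theta)\psi(\theta,\cdot),\qquad\bar H_n(x)=\mathbb E_\theta H_n(x,Z_0,Z_1).$$
Let $A=\{X_n\to x^\circ\}$ and $p=\mathbb P_\theta(A)>0$. On $A$, at the times $n=\lfloor tN\rfloor$,
$$\Gamma(X_n-x^\circ)=\frac1n\sum_{i\le n}\varphi(Z_i)+o_P(n^{-1/2}).\tag{A.10}$$
Also, on $A$ the projection is eventually inactive, so $\sum n^{-1}H_n(X_{n-1},Z_{n-1},Z_n)$ converges. Kronecker's lemma, the Lipschitz bound, and the strong law for even and odd terms separately give
$$\frac1N\sum_{n\le N}\bar H_n(x^\circ)\to0.\tag{A.11}$$

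Fix rationals $t,h\in(0,1)$, and let $a=\lfloor tN\rfloor$ and $a'=\lfloor(1+h)tN\rfloor$. Unlabelled sums below run over $a<n\le a'$. Constants may depend on $\theta$ and $p$, but not on $t$ or $h$, and $N$ is large.

Extend $H_n$ to $\mathbb R^d$ by composing with $\Pi_{\mathcal X}$. Define
$$\bar x_a=x^\circ,\qquad\bar x_n=\bar x_{n-1}+\frac{\bar H_n(\bar x_{n-1})}n,\qquad V_n=H_n(\bar x_{n-1},Z_{n-1},Z_n)-\bar H_n(\bar x_{n-1}),$$
$$Q=|X_a-x^\circ|+\max_{a<m\le a'}\Big|\sum_{a<n\le m}\frac{V_n}n\Big|.$$
On $A$, outside an event of vanishing probability, no projection occurs in $(a,a']$ and $\sum(L(Z_{n-1})+L(Z_n))/n\le Ch$. Gronwall's inequality then gives
$$\max_{a\le n\le a'}|X_n-\bar x_n|\le CQ,\qquad\Big|X_{a'}-X_a-(\bar x_{a'}-x^\circ)-\sum\frac{V_n}n\Big|\le ChQ.\tag{A.12}$$
By (A.10) and Doob's inequality for even and odd terms, $Q\le C/\sqrt a$ on $A$ outside an event of probability $p/4$. Since $\bar x_n$ is deterministic and $p>0$, it follows that $\max|\bar x_n-x^\circ|\to0$.

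Let $V_n^\circ$ be $V_n$ with $x^\circ$ in place of $\bar x_{n-1}$. By one-dependence, both
$$\sum\frac{V_n}n-\frac1a\sum V_n^\circ\qquad\text{and}\qquad\Big(\frac1a-\frac1{a'}\Big)\sum_{i\le a'}\varphi(Z_i)$$
have second moment at most $Ch^2/a$. Define
$$D_n(y,y')=\Gamma\big[H_n(x^\circ,y,y')-\bar H_n(x^\circ)\big]-\varphi(y').$$
By (A.10), (A.12) and Chebyshev's inequality, $a^{-1/2}\sum D_n(Z_{n-1},Z_n)$ lies in a deterministic ball of radius $Ch$ with probability at least $p/2$.

Now put
$$\beta_n(y)=\mathbb E_\theta D_n(y,Z_1),\qquad\zeta_n=D_n(Z_{n-1},Z_n)-\beta_n(Z_{n-1})+\beta_{n+1}(Z_n).$$
The $\zeta_n$ are one-dependent $\mathbb P_\theta$-martingale differences, bounded by $C(L(Z_{n-1})+L(Z_n))$. Their sum differs from $\sum D_n(Z_{n-1},Z_n)$ by two terms bounded in $L^2$. Their squares obey the weak law of large numbers, by uniform integrability.

Consequently, if the variance of a coordinate of $a^{-1/2}\sum\zeta_n$ tends to $\sigma^2>0$ along a further subsequence, the CLT gives the limit $\mathcal N(0,\sigma^2)$. This law assigns mass at most $Ch/\sigma$ to any interval of length $2Ch$. Hence $\sigma\le2Ch/p$, and
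$$\limsup_N\frac1a\sum\mathbb E_\theta|\zeta_n|^2\le Ch^2.$$
Add these bounds over $t=(1+h)^{-l}$, $1\le l\le l_0$, and use the envelope for the remaining initial terms. This gives
$$\limsup_N\frac1N\sum_{n\le N}\mathbb E_\theta|\zeta_n|^2\le Ch+C(1+h)^{-l_0}.$$
Letting $l_0\to\infty$ and then $h\to0$ shows that the left side is zero.

Let $\Lambda$ be the density of the law of $(Z_0,Z_1)$ under $\eta$ with respect to its law under $\theta$. For every $R$,
$$\mathbb E_\eta|\zeta_n|\le R\,\mathbb E_\theta|\zeta_n|+C\,\mathbb E_\eta\big[L(Z_0)+L(Z_1);\Lambda>R\big].$$
Thus $N^{-1}\sum_{n\le N}\mathbb E_\eta|\zeta_n|\to0$. The $\beta_n$ telescope, so $N^{-1}\sum_{n\le N}\mathbb E_\eta D_n(Z_0,Z_1)\to0$. Together with (A.11) and $\mathbb E_\eta\varphi(Z_1)=b(\theta,\eta)$, this proves (A.9).

*Step 4: trapping.* This is a version of the standard argument for convergence to an attractor with positive probability; see [Ben99]. Choose $\theta^\circ\in B_1\cap\operatorname{int}B'$ and an $\eta$ for which it is a false mode. Put
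$$\mathcal V(x)=(g(x)-\theta^\circ)^TI(\theta^\circ)(g(x)-\theta^\circ),\qquad O=\{x\in x_1(B'):\mathcal V(x)\le2u\}.$$
For small $u>0$, the set $g(O)$ lies in $\operatorname{int}B'\setminus\{\eta\}$. Since $\mathbb E_\eta\psi_1(\theta^\circ)=0$ and $\mathbb E_\eta\Psi_1(\theta^\circ)$ is negative definite, we may also assume $\nabla\mathcal V^T\mathfrak b_\eta\le-c\mathcal V$ on $O$, for some $c>0$.

For large $N$, the event
$$A_N=\{X_N\in O,\ \mathcal V(X_N)\le u,\ L(Z_N)\le\sqrt N\}$$
has positive $\mathbb P_{\theta^\circ}$-probability. The densities are positive, so it has positive $\mathbb P_\eta$-probability as well.

For small $h>0$, let $A_N'$ be the event that, for all $n>N$,
$$\sup_{x\in O}\Big|\sum_{i=N+2}^n\big[H_i(x,Z_{i-1},Z_i)-\mathfrak b_\eta(x)\big]\Big|+\Big|\sum_{i=N+1}^n\big[L(Z_i)-\mathbb E_\eta L(Z_0)\big]\Big|\le h^2n.$$
By (A.9), the strong law and the Lipschitz bound, $\mathbb P_\eta(A_N')\to1$. The events $A_N$ and $A_N'$ are independent, so their intersection has positive probability for large $N$.

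Work on this intersection, with $N$ large in terms of $h$. Suppose $a\ge N$, $X_a\in O$ and $\mathcal V(X_a)\le u$, and put $a'=\lceil(1+h)a\rceil$. The steps in $(a,a']$ have total length at most $Ch$. For small $h$, the path therefore stays in $O$ without projection, and
$$X_{a'}-X_a=h\,\mathfrak b_\eta(X_a)+O(h^2).$$
Since $\mathcal V$ is $C^1$, we get $\mathcal V(X_{a'})\le(1-ch)u+o(h)\le u$, uniformly in $a$. By induction, $X_n\in O$ for all $n\ge N$. This contradicts $g(X_n)\to\eta$ almost surely under $\mathbb P_\eta$. $\square$

## References

[BCC17] T. R. Bielecki, T. Chen and I. Cialenco. Recursive construction of confidence regions. *Electron. J. Stat.* 11, 2017. arXiv:1605.08010.

[BCCCJ19] T. R. Bielecki, T. Chen, I. Cialenco, A. Cousin and M. Jeanblanc. Adaptive robust control under model uncertainty. *SIAM J. Control Optim.* 57, 2019.

[Ben99] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer, 1999.

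[Fab78] V. Fabian. On asymptotically efficient recursive estimation. *Ann. Statist.* 6:854–866, 1978.

[GH18] M. Gerber and K. Heine. Online inference with multi-modal likelihood functions. arXiv:1809.11108.

[KM16] Yu. A. Kutoyants and A. Motrunich. On multi-step MLE-process for Markov sequences. *Metrika* 79, 2016. arXiv:1601.08174.

[KY03] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[LSLS18] S. Liang, R. Sun, J. D. Lee and R. Srikant. Adding one neuron can eliminate all bad local minima. *NeurIPS*, 2018.

[McL74] D. L. McLeish. Dependent central limit theorems and invariance principles. *Ann. Probab.* 2:620–628, 1974.

[NH76] M. B. Nevel'son and R. Z. Has'minskii. *Stochastic Approximation and Recursive Estimation*. American Mathematical Society, 1976.

[Pin15] A. Pinkus. *Ridge Functions*. Cambridge University Press, 2015.

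[Sha08] T. Sharia. Recursive parameter estimation: convergence. *Stat. Inference Stoch. Process.* 11, 2008. arXiv:0705.1766.

[Sha10] T. Sharia. Recursive parameter estimation: asymptotic expansion. *Ann. Inst. Statist. Math.* 62, 2010. arXiv:0705.1783.

[Sto70] W. F. Stout. The Hartman–Wintner law of the iterated logarithm for martingales. *Ann. Math. Statist.* 41:2158–2160, 1970.

[vdV98] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
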